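# When Better Replies Are Enough: Consistency against Sophisticated Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

Cahn [2004] proved that a regret-matching player ends up without regret, provided that the effect of any one of his actions on the later play of the others dies out. We determine when such a restriction is needed for the whole class of "better-reply" strategies, those that asymptotically avoid switching to actions with negative conditional regret. Take a finite game in which the player's payoffs are nondegenerate, and let $\beta(t,w)$ bound the effect of his action at date $t$ on the others' play $w$ periods later. Some better-reply strategy makes his regrets vanish almost surely against all opponents within this bound *if and only if* either $\beta(\cdot,w)$ tends to zero in density for every $w$, or no belief about the opponents has three best replies. In the first case regret matching works, and we answer the two questions left open by Cahn. In the second case a new switching rule, which computes no eigenvectors, works against arbitrary opponents. Finally, if a player with $m$ actions may chain several better replies within a period, then chains of length $m-1$ give universal consistency in every game, and in some games no shorter chains do.

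## 1. Introduction

A finite game $\langle N,\{S^i\}_{i\in N},\{u^i\}_{i\in N}\rangle$ is played at dates $t=1,2,\dots$. The action profile at date $t$ is $s_t$, and the history is $h_t=(s_1,\dots,s_t)$. We fix a player $i$, write $u:=u^i$, and normalize $u$ to take values in $[0,1]$. The other players may be correlated, so we treat them as one *opponent*, with action set $S^{-i}$. Given $h_t$, player $i$ and the opponent choose their next actions independently. A *belief* is a probability vector $y\in\Delta S^{-i}$, and $u(k,y)$ is the expected payoff of action $k$ against it. "Best reply" always means pure best reply.

### 1.1. Regrets and Better Replies

For $j,k\in S^i$, the cumulative and the average regret from $j$ to $k$ are

$$X_t(j,k):=\sum_{\tau\le t:\,s^i_\tau=j}\left[u(k,s_\tau^{-i})-u(j,s_\tau^{-i})\right],\qquad D_t(j,k):=\frac1t X_t(j,k).$$

Note that $D_t(j,j)=0$. The *total regret* is

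$$R_t:=\sum_{j}\max_k D_t(j,k)\in[0,1].$$

A strategy is *consistent* against an opponent if $R_t\to0$ a.s., and *universally consistent* if this holds against every opponent. The empirical distribution of play approaches the set of correlated equilibria exactly when every player's total regret vanishes (Hart and Mas-Colell [2000], henceforth **[HM1]**).

Two procedures appear in [HM1]. The first is universally consistent, and computes an eigenvector of the regret matrix in every period. The second, *regret matching*, is a plausible rule of behavior: the player keeps his action, except that he sometimes moves to one that would have done better in its place. It is not universally consistent.

Cahn [2004] showed that regret matching is consistent against opponents on whom a single action has a vanishing effect. He also gave an example in which a small persistent effect defeats it. This leaves a basic question. Is the weakness due to the particular formula, or to the very idea of moving to actions that look better?

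### 1.2. The Results

The answer depends on one feature of the game: whether some belief has three best replies.

If such a belief exists and the payoffs are nondegenerate, the idea itself is at fault. Allow the opponent any effect that does not vanish on average, however small and however delayed. Then every better-reply strategy can be made to fail with positive probability (Section 4). The strategy may use the whole history and unlimited computation, and it need not have any inertia.

If the effect does vanish on average, regret matching is consistent (Section 3). In these games, therefore, no better-reply strategy tolerates a bound on influence that regret matching does not.

If no belief has three best replies, only the formula is at fault. A rule that switches with probability exponential in a single regret works against all opponents (Section 5). The game in Cahn's counterexample is of this kind.

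Section 6 shows how far beyond one better reply a universally consistent player may have to look.

### 1.3. Earlier Work

The closest work is Cahn [2004]. Section 3 refines the block comparison used there and in [HM1]. Our main contributions are Sections 4 and 5.

Known negative results restrict the player in other ways. Zapechelnyuk [2008] treats better-reply rules with bounded recall, and Altschuler and Talwar [2018] record the failure of rarely switching strategies against adaptive opponents. Hazan and Kale [2007] show that no-regret algorithms can be used to compute fixed points; our obstruction concerns the moves made, however they are computed. Braverman, Mao, Schneider and Weinberg [2018] and Deng, Schneider and Sivan [2019] exploit learners who follow *unconditional* payoffs. Our opponent shares their plan of first building up a record and then taking advantage of it.

On the positive side, Foster [1999] obtains calibrated binary forecasts by mixing two adjacent forecasts, and Foster and Rakhlin [2012] use the graph of neighboring best-reply regions. Greenwald, Li and Schudy [2008] replace the eigenvector by power iteration on a stored mixed action. Our rule uses the neighbor graph, but it consults only the date and the regrets of the current action.

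## 2. Preliminaries

We repeatedly use the strong law for martingales: a sum of $T$ uniformly bounded martingale differences is $o(T)$ a.s. Distances between probability vectors are in total variation.

### 2.1. Better-Reply Strategies

Define the *backsliding* of player $i$ by

$$b_T:=\frac1T\sum_{t=1}^{T-1}\left[-D_t(s^i_t,s^i_{t+1})\right]_+ .$$

It measures his moves to actions that, on his own record, are worse than the action he leaves.

A strategy is a *better-reply strategy* if $b_T\to0$ a.s. against every opponent. It is a *strict* one if it switches from $j$ to $k\ne j$ only when $D_t(j,k)>0$. Regret matching, which switches with probability $[D_t(j,k)]_+/\mu$ for a fixed $\mu>|S^i|-1$, is strict. So are its sign-preserving generalizations (Hart [2005]).

### 2.2. Bounds on Influence

An *influence bound* is an array $\beta(t,w)\in[0,1]$, indexed by $t,w\ge1$. The opponent *obeys* $\beta$ if, after any two histories of length $t+w-1$ that differ only in $i$'s action at date $t$, his mixed actions are at distance at most $\beta(t,w)$. Every opponent obeys $\beta\equiv1$.

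Call $\beta$ *negligible* if

$$\frac1T\sum_{t\le T}\beta(t,w)\to0\qquad\text{for every }w.$$

Up to a constant factor, Cahn's condition is that the opponent obeys $\min\{1,f(w)/g(t)\}$ for some functions $f,g$ with $g(t)\to\infty$.

### 2.3. Ties

The payoff function $u$ is *nondegenerate* if, whenever $k_1,\dots,k_r$ are the best replies to a belief $y$, the vectors $u(k_a,\cdot)-u(k_1,\cdot)$, $a=2,\dots,r$, restricted to the support of $y$, are linearly independent. Almost every $u$ is nondegenerate, since a failure makes some square matrix of payoff differences singular.

A *regular $r$-fold tie* is a completely mixed belief with exactly $r$ best replies whose difference vectors are linearly independent. We always label these replies $1,\dots,r$, and give the other actions larger labels.

**Lemma 2.1.** *(i) If $u$ is nondegenerate and some belief has at least $r$ best replies, then there is a regular $r$-fold tie.*

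*(ii) Given a regular $r$-fold tie, there are $\kappa\in(0,1]$ and beliefs $y(v)$, $v\in[0,1]^r$, such that for $j,k\le r<l$,*

$$u(k,y(v))-u(j,y(v))=\kappa(v_k-v_j),\qquad u(j,y(v))-u(l,y(v))\ge\kappa. \tag{2.1}$$

**Proof:** At a belief $y$, the difference vectors of the best replies are orthogonal to $y$, while $(1,\dots,1)$ is not. Adding $(1,\dots,1)$ to these vectors therefore preserves independence.

(i) Choose a vector $z$ equal to $1$ off the support of $y$. By independence, its remaining coordinates can be chosen so that $z$ sums to zero, $r$ selected best replies are tied against $z$, and the other best replies do strictly worse against $z$. For small $\varepsilon>0$, the belief $y+\varepsilon z$ is the required tie.

(ii) Let $y$ be the tie. Choose $z(v)$, linear in $v$ and summing to zero, against which the payoff differences of the tied actions are $v_k-v_j$. Put $y(v):=y+\kappa z(v)$ with $\kappa$ small. ■

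### 2.4. The Main Theorem

**Main Theorem.** *Let $u$ be nondegenerate and let $\beta$ be an influence bound. There is a better-reply strategy that is consistent against every opponent obeying $\beta$ if and only if at least one of the following holds:*

*(a) $\beta$ is negligible;*

*(b) no belief has three or more best replies.*

Sufficiency of (a) is Corollary 3.2, and sufficiency of (b) is Theorem 5.1(ii). Neither needs nondegeneracy. Necessity follows from Lemma 2.1(i) and Theorem 4.1.

## 3. Consistency under Negligible Influence

### 3.1. Introduction

Cahn [2004, Section 3.4] asks two questions. Is regret matching still consistent if $g$ tends to infinity only along a subsequence? And is it enough that, for each fixed $w$, the opponent's play at $t+w$ become independent of $i$'s actions after $t$, with no uniform bound? One condition handles both.

Call the opponent *unresponsive* if there are functions $\sigma_{t,w}(h_t,s^{-i}_{t+1},\dots,s^{-i}_{t+w-1})\in\Delta S^{-i}$ with the following property. Let $\delta_{t,w}$ be the distance between $\sigma_{t,w}$ and the opponent's mixed action at $t+w$, both evaluated along the actual play. Then

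$$\frac1T\sum_{t\le T}\delta_{t,w}\to0\quad\text{a.s., for every }w. \tag{3.1}$$

### 3.2. Main Results of This Section

Let $A_t:=X_t-X_{t-1}$, and let $K$ be the convex hull of the possible values of $A_t$. Suppose that player $i$ moves from $j$ to $k$ with probability $\pi(D_t)(j,k)$, where $\pi$ maps $K$ continuously to stochastic matrices with positive diagonal. Let $Q\ge0$ be a continuously differentiable function of the off-diagonal regrets such that, on $K$,

$$\nabla Q(x)\cdot x\ge Q(x),\qquad \frac{\partial Q}{\partial x(j,k)}(x)=\gamma(x)\,\pi(x)(j,k)\quad(j\ne k), \tag{3.2}$$

for some bounded function $\gamma$.

For regret matching take $Q(x)=\sum_{j\ne k}[x(j,k)]_+^2$. For Cahn's general procedures, which are based on Hart and Mas-Colell [2001], such functions are given in Cahn [2004, Section 4.3].

**Theorem 3.1.** *If (3.2) holds and the opponent is unresponsive, then $Q(D_t)\to0$ a.s. In particular, regret matching is consistent against every unresponsive opponent.*

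Take $\sigma_{t,w}$ to be the conditional law of $s^{-i}_{t+w}$ given the arguments of $\sigma_{t,w}$. The theorem then answers Cahn's second question affirmatively.

**Corollary 3.2.** *If $\beta$ is negligible, regret matching is consistent against every opponent obeying $\beta$.*

**Proof:** Let $\sigma_{t,w}$ be the opponent's mixed action when $i$'s actions at dates $t+1,\dots,t+w-1$ are replaced by one fixed action. Replacing them one at a time gives $\delta_{t,w}\le\sum_{l=1}^{w-1}\beta(t+l,w-l)$, which implies (3.1). ■

For $f\not\equiv0$, the bound $\min\{1,f(w)/g(t)\}$ is negligible exactly when $\{t:g(t)\le L\}$ has density zero for every $L$. By Corollary 3.2 and Theorem 4.1, this density condition is necessary and sufficient for Cahn's conclusion to hold in all games. That answers his first question.

### 3.3. Proof of Theorem 3.1

Fix a block length $v$, and put $Y_t:=\sum_{w=1}^v\nabla Q(D_t)\cdot A_{t+w}$. Then $|Y_t|\le Cv$. The constants $C,C'$ do not depend on $v$.

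- *Step U1:* $TQ(D_T)\le\sum_{t\le T,\ v\mid t}Y_t+o(T)$.

We have $D_t-D_{t-1}=(A_t-D_{t-1})/t$. By uniform continuity of $\nabla Q$ and (3.2),

$$tQ(D_t)-(t-1)Q(D_{t-1})=Q(D_{t-1})+\nabla Q(D_{t-1})\cdot(A_t-D_{t-1})+o(1)\le\nabla Q(D_{t-1})\cdot A_t+o(1).$$

Sum over $t$, and note that $\nabla Q$ varies by $o(1)$ within a block. □

Given $h_t$, define an auxiliary process for the next $v$ periods. Player $i$ follows the Markov chain $\Pi:=\pi(D_t)$ from $s^i_t$, and the opponent follows $\sigma_{t,1},\dots,\sigma_{t,v}$. Their two sequences of actions are independent. Write $\hat{\mathrm E}$ for expectation in this process.

- *Step U2:* $\hat{\mathrm E}[Y_t]\le C'\sqrt v$.

Let $y_w$ be the auxiliary law of $s^{-i}_{t+w}$. By (3.2) and independence,

$$\hat{\mathrm E}\left[\nabla Q(D_t)\cdot A_{t+w}\right]=\gamma(D_t)\sum_k\left(\Pi^{w+1}-\Pi^w\right)(s^i_t,k)\,u(k,y_w).$$

Let $a\in(0,1)$ be a lower bound for the diagonal entries of $\pi$ on $K$, and write $\Pi=aI+(1-a)\Pi'$. Then $\Pi^w$ is a binomial mixture of powers of the stochastic matrix $\Pi'$. The binomial laws with $w$ and $w+1$ trials are at distance $O(w^{-1/2})$, so the displayed expression is $O(w^{-1/2})$. This is the estimate of [HM1, Step M7]. □

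- *Step U3:* $\mathrm E\left[Y_t-2Cv\sum_{w\le v}\delta_{t,w}\mid h_t\right]\le C'\sqrt v+o(1)$.

Couple the actual and auxiliary processes period by period. While they agree, the probability that they separate at $t+w$ is at most $\delta_{t,w}+o(1)$, because $\pi$ is uniformly continuous. Their laws are therefore at distance at most $\mathrm E[\sum_{w\le v}\delta_{t,w}\mid h_t]+o(1)$. Now use Step U2. □

- *Step U4:* $Q(D_t)\to0$ a.s.

The variable in Step U3 is bounded and is determined by $h_{t+v}$. The strong law, (3.1) and Step U1 give $\limsup Q(D_T)\le C'/\sqrt v$ a.s. Let $v\to\infty$. ■

## 4. Games with Three Best Replies

### 4.1. Introduction

The opponent first gives action $3$ a bad record relative to action $1$. For a long time afterwards, a better-reply player can get from $1$ to $3$ only through another action.

The opponent then forces the player to use $1$ and $3$ equally often, and the other actions rarely. Travel from $1$ to $3$ becomes slow, so even an old observation helps to predict the player's action. In effect, the opponent creates inertia in a player who need not have had any.

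### 4.2. Main Results of This Section

**Theorem 4.1.** *Suppose that there is a regular 3-fold tie and that $\beta$ is not negligible. Then there is $c>0$, depending only on $u$ and $\beta$, such that for every strategy of player $i$ some opponent obeying $\beta$ achieves*

$$\limsup_{t\to\infty}\mathrm E[R_t+b_t]\ge c .$$

For a better-reply strategy $\mathrm E[b_t]\to0$. Fatou's lemma then gives $\mathrm E[\limsup R_t]\ge c$, so the regrets fail to vanish with probability at least $c$.

Since $c$ is the same for all strategies, approximate better replies are covered too. Consider Cahn's conditional smooth fictitious play, in which a revising player uses the lottery $\sigma$ that maximizes $\sigma\cdot D_t(j,\cdot)+\nu(\sigma)$. This lottery falls short of $\max_kD_t(j,k)\ge0$ by at most $2\|\nu\|_\infty$. Hence $\mathrm E[b_t]\le2\|\nu\|_\infty$, and the opponent achieves $\limsup\mathrm E[R_t]\ge c-2\|\nu\|_\infty$.

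The better-reply assumption can also be replaced by monotonicity.

**Theorem 4.2.** *Under the assumptions of Theorem 4.1, suppose that player $i$ switches from $1$ to $3$ with probability $\varphi_t(D_t(1,2),D_t(1,3))$, where each $\varphi_t$ is nonincreasing in its first argument and nondecreasing in its second. Then, whatever the rest of his strategy, it fails to be consistent against some opponent obeying $\beta$.*

This includes every rule whose probability of switching from $j$ to $k$ is a nondecreasing function of $D_t(j,k)$, with arbitrary dependence on the date.

### 4.3. Proof of Theorem 4.1

#### 4.3.1. The Opponent

Choose $M$ such that $\bar\beta:=\limsup_T T^{-1}\sum_{t\le T}\beta(t,M)>0$, and put

$$\rho:=\limsup_n\frac1n\sum_{2n<t\le3n}\beta(t,M),\qquad\theta:=\frac1{18M},\qquad\zeta:=\frac{\theta\rho}{16}.$$

Splitting a sum over $t\le 3n$ at $2n$ gives $\bar\beta\le\frac23\bar\beta+\frac13\rho$, so $\rho>0$. Take a sequence $n_1,n_2,\dots$ along which the limit $\rho$ is attained, with $3n_{e-1}<2n_e$ and $n_{e-1}/n_e\to0$. Set $n_0:=0$.

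The opponent tries to increase

$$W_t:=\theta X_t(1,2)+X_t(2,3)+\theta X_t(3,1)+\sum_{l>3}X_t(l,1).$$

Each row of $X_t$ appears once, with weight in $[0,1]$. Hence $W_t\le tR_t$.

For a nonnegative vector $p$ on $S^i$, let $|p|$ be its total mass and let $p(*):=\sum_{l>3}p(l)$. Put

$$F(p):=\big(\theta p(3)-\theta p(1),\ \ \theta p(1)-p(2),\ \ p(2)-\theta p(3)\big),\qquad G(p):=\sum_{k=1}^3[F_k(p)]_++p(*).$$

Let $v(p)\in\{0,1\}^3$ be the indicator of the positive coordinates of $F(p)$, and let $y[p]:=y(v(p))$. By (2.1), if $i$'s actions are weighted by $p$ and the opponent plays $y[p]$, the expected increment of $W$ is at least $\kappa G(p)$. Note that $G$ is subadditive.

Write $n:=n_e$. Epoch $e$ has two phases.

*Loading*, at dates $3n_{e-1}<t\le2n$. The opponent plays $y(1,1-\zeta,0)$.

*Exploitation*, at dates $2n<t\le3n$. Let $p_t$ be the unconditional law of $s^i_t$. For $t\le2n+M$, set $\beta_t:=0$ and $p'_t:=0$, and let the opponent play $y[p_t]$. For later $t$, set

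$$\beta_t:=\beta(t-M,M),\qquad p'_t(k):=\Pr(s^i_{t-M}=1,\ s^i_t=k),\qquad p''_t:=p_t-p'_t.$$

The opponent then plays

$$(1-\beta_t)\,y[p_t]+\beta_t\,y[p'_t]\ \text{ if }s^i_{t-M}=1,\qquad(1-\beta_t)\,y[p_t]+\beta_t\,y[p''_t]\ \text{ otherwise.}$$

The vectors $p_t,p'_t,p''_t$ are determined by $i$'s strategy and by the opponent's strategy before date $t$, so the definition is a valid recursion. They are not random. The opponent's mixed action at $t$ thus depends on the history only through $s^i_{t-M}$, and by at most $\beta(t-M,M)$. He therefore obeys $\beta$.

#### 4.3.2. Steps of the Proof

Let $\varepsilon:=\limsup_t\mathrm E[R_t+b_t]$. Let $L$ be the number of loading periods of the epoch in which $i$ does not play $1$, and let $a_t:=\Pr(s^i_{t-1}=1,\ s^i_t=3)$. Sums over $t$ run over the exploitation phase. Earlier epochs contribute $o(n)$ to every cumulative regret.

- *Step L1:* $\mathrm E[L]\le\dfrac{2n\varepsilon}{\kappa\zeta}+o(n)$ and $\mathrm E[W_{2n}]\ge-2n\kappa\theta\zeta-\dfrac{2n\varepsilon}{\zeta}-o(n)$.

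Each period counted by $L$ adds at least $\kappa\zeta$, in expectation, to $\sum_{j\ne1}X(j,1)$. At date $2n$ this sum is at most $2nR_{2n}$. This gives the first bound.

During loading, the expected increment of $W$ is $-\kappa\theta\zeta$ when $1$ is played, and at least $-\kappa$ otherwise. This gives the second. □

- *Step L2:* $\sum_ta_t\le\dfrac{26n\varepsilon}{\kappa\zeta}+o(n)$.

A play of $1$ changes $X(1,3)$ in expectation by $-\kappa$ during loading, and by at most $\kappa$ during exploitation. By the strong law, a.s. and uniformly for $2n\le t\le3n$,

$$X_t(1,3)\le-\kappa(2n-L)+\kappa n+o(n).$$

Let $E_n$ be the event that $D_t(1,3)\le-\kappa/6$ for all these $t$. Then

$$\Pr(E_n^c)\le\Pr(L>n/4)+o(1)\le\frac{8\varepsilon}{\kappa\zeta}+o(1). \tag{4.1}$$

On $E_n$, each switch from $1$ to $3$ during exploitation contributes at least $\kappa/6$ to $3n\,b_{3n}$. Hence $\sum_ta_t\le18n\varepsilon/\kappa+n\Pr(E_n^c)+o(n)$, and the claim follows. □

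- *Step L3:* $\mathrm E[W_t-W_{t-1}]\ge\frac\kappa2\left[G(p_t)+\beta_tG(p'_t)\right]$ during exploitation.

The expected increment is at least $\kappa\left[(1-\beta_t)G(p_t)+\beta_t\big(G(p'_t)+G(p_t-p'_t)\big)\right]$. By subadditivity this is at least $\kappa G(p_t)$. It is also at least $\kappa\beta_tG(p'_t)$. □

- *Step L4:* For $2n+M<t\le3n$,

$$\frac\theta{18}\le G(p'_t)+\sum_{\tau=t-M}^tG(p_\tau)+\sum_{\tau=t-M+1}^ta_\tau .$$

The coordinates of $F(p)$ sum to zero, so each has absolute value at most $f:=G(p)-p(*)$. Put $x:=\min\{p(1),p(3)\}$. Then $p(1)+p(3)\le2x+f/\theta$ and $p(2)\le\theta x+f$. Consequently

$$\min\{p(1),p(3)\}\ge\frac{|p|}3-\frac{G(p)}\theta,\qquad p(2)+p(*)\le\theta|p|+G(p). \tag{4.2}$$

Since $|p'_t|=p_{t-M}(1)$, two applications of the first inequality give

$$p'_t(3)\ge\frac19-\frac{G(p_{t-M})+G(p'_t)}\theta .$$

On the other hand, a path from $1$ at date $t-M$ to $3$ at date $t$ either contains a direct switch from $1$ to $3$ or visits another action. By the second inequality in (4.2),

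$$p'_t(3)\le M\theta+\sum_{\tau=t-M+1}^t\left[a_\tau+G(p_\tau)\right].$$

Compare the two bounds, use $M\theta=1/18$, and multiply by $\theta\le1$. □

- *Step L5:* $\varepsilon\ge\kappa\theta^3\rho^2/2304$.

Multiply Step L4 by $\beta_t\le1$ and sum over $t$. Since $\sum_t\beta_t=\rho n+o(n)$ and $M+1\le2M$, we obtain

$$\sum_t\left[G(p_t)+\beta_tG(p'_t)\right]\ge\frac{\theta^2\rho n}2-\sum_ta_t-o(n).$$

Combine this with Steps L1–L3 and with $\mathrm E[W_{3n}]\le3n\varepsilon+o(n)$. Dividing by $n$ and passing to the limit gives

$$3\varepsilon\ge\frac{\kappa\theta^2\rho}4-2\kappa\theta\zeta-\frac{15\varepsilon}\zeta=\frac{\kappa\theta^2\rho}8-\frac{15\varepsilon}\zeta .$$

Thus $18\varepsilon/\zeta\ge\kappa\theta^2\rho/8$, which is the claim. ■

### 4.4. Proof of Theorem 4.2

Suppose that the strategy is consistent against every opponent obeying $\beta$, and put $\bar\varphi_t:=\varphi_t(-\kappa/2,-\kappa/6)$.

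First let the opponent always play $y(1,0,\frac{11}{12})$. Action $1$ is the unique best reply, so consistency and the strong law imply that its frequency tends to one. Hence $D_t(1,2)\to-\kappa$ and $D_t(1,3)\to-\kappa/12$. By monotonicity, every sufficiently late play of $1$ is followed by $3$ with probability at least $\bar\varphi_t$. Such switches have frequency zero, so $T^{-1}\sum_{t\le T}\bar\varphi_t\to0$.

Now take the opponent of Section 4.3.1. Backsliding entered that proof only at the end of Step L2. All the other estimates therefore hold with $\varepsilon:=\limsup\mathrm E[R_t]=0$. In particular, (4.1) gives $\Pr(E_n)\to1$.

Moreover, $D_t(1,2)\ge-\kappa(\zeta+\frac13)-o(1)$ a.s., uniformly for $2n\le t\le3n$. So with probability tending to one, the switching probability is at most $\bar\varphi_t$ at all these dates. Hence $\sum_ta_t=o(n)$. Step L5 now gives $0\ge\kappa\theta^2\rho/8$, a contradiction. ■

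## 5. A Simple Procedure against Arbitrary Opponents

### 5.1. Introduction

Consider two actions $j,k$. Suppose that the player leaves $j$ with probability $a$ and leaves $k$ with probability $b$. If $a+b=1$, his next mixed action does not depend on his current action, so there is no inertia to exploit.

We make $a$ and $b$ exponential in the two regrets. Then, on the curve $a+b=1$, the expected change of $a+b$ vanishes to first order, whatever the opponent does. The opponent may push the regrets toward this curve, but he is very unlikely to push them across it.

### 5.2. The Model

Assume throughout this section that no belief has three or more best replies. Let $B_j$ be the set of beliefs to which $j$ is a best reply. Distinct actions $j,k$ are *neighbors* if $B_j\cap B_k\ne\emptyset$. Define

$$\psi_n(x):=\exp\left([x]_+\,n^{-2/3}-n^{1/12}\right).$$

**The exponential rule**, with integer parameter $t_0$. Start at an action $j$ with $B_j\neq\emptyset$. After date $t$, let $j$ be the current action and let $n:=t+t_0$. If a neighbor $k$ has $X_t(j,k)>0$, move to $k$ with probability $\min\{1,\psi_n(X_t(j,k))\}$. Otherwise stay.

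By Lemma 5.2(ii) below, at most one neighbor has positive regret. The rule is thus well defined, and it is a strict better-reply strategy.

**Theorem 5.1.** *Suppose that no belief has three or more best replies.*

*(i) There is $C$, depending only on $u$, with the following property. For every $\alpha>0$ and all sufficiently large $t_0$, the exponential rule guarantees against every opponent that*

$$\Pr\left(R_t\le C\,\frac{(t+t_0)^{3/4}}t\ \text{ for all }t\right)\ge1-\alpha .$$

*(ii) If $t_0$ is suitably raised during play, which happens a.s. finitely often, one obtains a strict better-reply strategy with $R_t=O(t^{-1/4})$ a.s. against every opponent.*

The theorem applies to every player with two actions. It also applies to forecasting a binary event on a finite grid with the quadratic score. There it gives calibration, up to the mesh of the grid, by moving at most one grid point per period.

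### 5.3. Lemma

**Lemma 5.2.** *(i) If $j,k$ are neighbors and $u(j,y)=u(k,y)$, then the best replies to $y$ are exactly $j$ and $k$.*

*(ii) If $k\ne l$ are neighbors of $j$, no belief $y$ has both $u(k,y)\ge u(j,y)$ and $u(l,y)\ge u(j,y)$.*

*(iii) The neighbor graph has no cycles.*

*(iv) There is $C_0$ such that, whenever $B_j\ne\emptyset$, every belief $y$ satisfies*

$$\max_k\left[u(k,y)-u(j,y)\right]\le C_0\sum_{k\text{ neighbor of }j}\left[u(k,y)-u(j,y)\right]_+ .$$

**Proof:** (i) The set $B_j\cap B_k$ is nonempty and closed in the convex set $\{y:u(j,y)=u(k,y)\}$. It is also relatively open, because all other actions are strictly worse on it. So it is the whole set.

(ii) Suppose that $y$ is such a belief, and join it by a segment to a point of $B_j\cap B_l$, where $k$ is strictly worse than $j$. Along the segment $l$ is at least as good as $j$, and at some point $j$ and $k$ are tied. This contradicts (i).

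(iii) Let $j,k,l_1,\dots,l_p$ be a cycle. The union of the sets $B_{l_a}$ is connected, and by (i) the function $u(j,\cdot)-u(k,\cdot)$ has no zero on it. But this function is nonpositive on $B_k\cap B_{l_1}$ and nonnegative on $B_{l_p}\cap B_j$, a contradiction.

(iv) The left side vanishes on $B_j$. If $y\notin B_j$, follow a segment from $B_j$ to $y$. Where it leaves $B_j$, some neighbor $k$ overtakes $j$. Hence $y$ lies in the polytope $P_k:=\{y':u(k,y')\ge u(j,y')\}$.

On $P_k$ the left side is convex, and by (i) it vanishes wherever the affine function $u(k,\cdot)-u(j,\cdot)$ does. It is therefore bounded by a multiple of that function at the vertices of $P_k$, and hence on all of $P_k$. ■

Row $j$ of $X_t$ is a nonnegative multiple of $u(\cdot,y)-u(j,y)$, where $y$ is the opponent's empirical distribution in the periods when $j$ was played. Thus (ii) and (iv) apply to the regrets.

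### 5.4. Proof of Theorem 5.1

Fix neighbors $j,k$. With $n=t+t_0$, put

$$Z_t:=\psi_n(X_t(j,k))+\psi_n(X_t(k,j)),\qquad\eta:=n^{-2/3},\qquad\omega:=\exp(-n^{1/12}).$$

If $Z_t\le1$, both regrets are at most $n^{3/4}$. The estimates below hold for all $n$ above an absolute constant.

- *Step E1:* If the player moves to $j$ from an action $l\notin\{j,k\}$, then $X(j,k)\le0$ just before the move.

This is clear if $j$ has never been played. Otherwise, since the graph has no cycles, his last departure from $j$ was to $l$. At that time $X(j,l)>0$, so $X(j,k)\le0$ by Lemma 5.2(ii). Row $j$ has not changed since. □

Let $Z':=\psi_n(X_{t+1}(j,k))+\psi_n(X_{t+1}(k,j))$, where $n$ has not yet been increased.

- *Step E2:* If $Z_t\le1$, then $\mathrm E[Z'\mid h_t]\le Z_t+\eta(1-Z_t)+\eta^2+\omega$.

Suppose first that the current action is $j$ and that $X_t(j,k)>0$. Let $a:=\psi_n(X_t(j,k))$ and $b:=\psi_n(X_t(k,j))$. Condition on the opponent's next action, and let $\xi\in[-1,1]$ be the advantage of $k$ over $j$ against it.

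With probability $1-a$ the player stays, and $X(j,k)$ changes by $\xi$. With probability $a$ he moves, and $X(k,j)$ changes by $-\xi$. We have $\psi_n(x+\xi)\le\omega+\psi_n(x)e^{\eta\xi}$ for all $x$, and $e^z\le1+z+z^2$ for $|z|\le1$. So the expected increase is at most

$$\omega+(1-a)a\left(e^{\eta\xi}-1\right)+ab\left(e^{-\eta\xi}-1\right)\le\omega+\eta\xi\,a(1-a-b)+\eta^2 .$$

Since $a+b=Z_t\le1$, this is the required bound. The case with $j$ and $k$ exchanged is the same.

In all remaining cases, the rule and Step E1 show that a regret in $Z_t$ can change only if it is nonpositive. Then $Z'-Z_t\le\omega(e^\eta-1)\le\omega$. □

- *Step E3:* If $Z_t\le1$, then $|Z_{t+1}-Z_t|\le2\eta$. If in addition $1-Z_t\le n^{-1/4}/100$, then $\mathrm E[Z_{t+1}-Z_t\mid h_t]\le-n^{-11/12}/20$.

Both regrets are at most $n^{3/4}$. So the logarithm of each term of $Z_t$ changes by at most $\eta+O(n^{-11/12})$, which gives the first claim.

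Replacing $n$ by $n+1$ multiplies each term by at most

$$\exp\left(n^{1/12}-(n+1)^{1/12}\right)=1-\left(\tfrac1{12}+o(1)\right)n^{-11/12}.$$

By Step E2, the expected change in the second claim is at most $\left(\frac1{100}-\frac1{12}+o(1)\right)n^{-11/12}$. □

We now use an exponential drift estimate in the manner of Hajek [1982]. Let $H_t:=\min\{1,\exp(-n^{1/3}(1-Z_t))\}$.

- *Step E4:* If $Z_t\le1$, then $\mathrm E[H_{t+1}\mid h_t]\le H_t+2\exp(-n^{1/12}/100)$.

We have $H_{t+1}\le H_te^z$, where $z:=n^{1/3}(Z_{t+1}-Z_t)$ satisfies $|z|\le2n^{-1/3}$. If $1-Z_t\le n^{-1/4}/100$, Step E3 gives

$$\mathrm E[e^z\mid h_t]\le1-\frac{n^{-7/12}}{20}+4n^{-2/3}\le1 .$$

Otherwise $H_t\le\exp(-n^{1/12}/100)$ and $e^z\le2$. □

- *Step E5:* Fix a history $h_\tau$ produced by the rule, with any past values of the parameter. If the parameter $t_0$ is used from then on, the probability that $Z_t>1$ for some $t\ge\tau$ tends to zero as $t_0\to\infty$, uniformly over opponents.

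Stop at the first date with $Z_t>1$, at which $H_t=1$. By Step E4, the probability of stopping is at most

$$H_\tau+2\sum_{n\ge t_0}\exp(-n^{1/12}/100).$$

As $t_0\to\infty$ we have $Z_\tau\to0$, so both terms tend to zero. □

To prove (i), apply Step E5 with $\tau=1$ to each of the finitely many first-period histories and pairs of neighbors. With probability at least $1-\alpha$, all regrets between neighbors stay at most $(t+t_0)^{3/4}$. Lemma 5.2(iv) then bounds $R_t$.

To prove (ii), raise $t_0$ whenever $Z_t>1$ for some pair. By Step E5, the new value can be chosen so that the conditional probability of a further raise is at most $1/2$, whatever the opponent does. There are then a.s. finitely many raises, and after the last one the bound of (i) holds with the final value of $t_0$. ■

## 6. Chains of Better Replies

### 6.1. Main Result of This Section

A player might reason that $k$ looks better than his action $j$, that $l$ looks better than $k$, and so on, before he moves. Say that a strategy has *depth at most $d$* if every action to which it gives positive probability after $h_t$ is the end of a chain

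$$s^i_t=j_0,\ j_1,\ \dots,\ j_e\qquad\text{with }0\le e\le d\text{ and all }D_t(j_{a-1},j_a)\ge0 .$$

**Theorem 6.1.** *(i) A player with $m$ actions has a universally consistent strategy of depth at most $m-1$.*

*(ii) If there is a regular $r$-fold tie with $r\ge3$, no strategy of depth at most $r-2$ is universally consistent.*

In the $m\times m$ game $u(j,s)=1_{\{j=s\}}$, the uniform belief is a regular $m$-fold tie. For $m\ge3$, the least depth that allows universal consistency in this game is therefore exactly $m-1$.

### 6.2. Proof of Theorem 6.1

Part (i) is a consequence of [HM1, Theorem A]. That theorem states that a player is universally consistent if, after each $h_t$, he uses a mixed action $q$ satisfying

$$\sum_kq(k)[D_t(k,j)]_+=q(j)\sum_k[D_t(j,k)]_+\quad\text{for all }j.$$

The actions reachable from $s^i_t$ through positive regrets form a closed set for these rates, so some solution $q$ is supported on them. Each is reachable in at most $m-1$ steps.

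For (ii), suppose that a strategy of depth at most $r-2$ is universally consistent, and fix a small $\zeta>0$. The opponent plays in epochs whose parameters $n$ grow so fast that each epoch starts at a date $o(n)$. An epoch has $r-2$ loading phases of $n$ periods each, followed by $\ell:=\lfloor\kappa n/(2r)\rfloor$ exploitation periods.

In loading phase $j$ he plays $y(v)$ with

$$rv=(1,2,\dots,j,\ j-\zeta,\ 0,\dots,0).$$

During exploitation, let $p$ be the player's mixed action at the current history, and put $p(0):=p(r)$. The opponent plays $y(v)$ with $v_k=1$ if $p(k-1)>p(k)$, and $v_k=0$ otherwise.

All statements below hold a.s. By the strong law we may replace increments by their conditional means, at a cost of $o(n)$. By consistency, all cumulative regrets are at most $o(n)$ throughout the epoch.

- *Step C1:* In phase $j$, action $j$ is played at least $(1-r\zeta)n-o(n)$ times.

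Every action $k>j$ is played $o(n)$ times up to the end of phase $j$. Indeed, by induction it was played $o(n)$ times before that phase, and each play in the phase adds at least $\kappa\zeta/r$ to $X(k,j)$.

In particular, row $j$ is $o(n)$ when phase $j$ begins. During that phase $X(j,j+1)$ falls by at most $\kappa\zeta n/r$. Each play of $j$ in a later loading phase raises it by $\kappa/r$, so there are at most $\zeta n+o(n)$ such plays. Applying this to the actions below $j$ gives the claim. □

- *Step C2:* In the exploitation periods of all late epochs, a play of $1$ is followed by a mixed action with $p(r)=0$.

Let $j\le r-2$ and $k\ge j+2$. Each play of $j$ in phase $j$ lowers $X(j,k)$ by at least $\kappa/r$. So during exploitation

$$X_t(j,k)\le-\frac\kappa r(1-r\zeta)n+\zeta n+\ell+o(n)<0,$$

provided that $\zeta$ is small. A chain can therefore go from $j\le r-2$ only to actions at most $j+1$. Reaching $r$ from $1$ takes at least $r-1$ steps. □

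- *Step C3:* The regrets do not vanish.

Put $W:=\sum_{j<r}X(j,j+1)+X(r,1)+\sum_{l>r}X(l,1)$. By the proof of Step C1, $W\ge-\kappa\zeta n-o(n)$ at the end of loading. In an exploitation period, the conditional mean increment of $W$ is at least $\kappa\Gamma$, where

$$\Gamma:=\max_{k\le r}p(k)-\min_{k\le r}p(k)+\sum_{l>r}p(l)\ \ge\ \max\left\{0,\ \frac1r-\min_{k\le r}p(k)\right\}.$$

Call a period *uneven* if $\min_{k\le r}p(k)\le1/(2r)$, and let $U$ be the number of uneven exploitation periods. In each of the other periods, action $1$ has probability above $1/(2r)$. By Step C2, a play of $1$ is followed by an uneven period. Hence $U\ge(\ell-U)/(2r)-o(n)$.

At the end of the epoch, therefore,

$$W\ge\frac{\kappa\ell}{2r(2r+1)}-\kappa\zeta n-o(n).$$

For small $\zeta$ this is at least a positive multiple of $n$, contradicting consistency. ■

Two questions remain open.

- The necessity half of the Main Theorem uses a regular tie. What is the exact condition for degenerate payoffs, for example when actions are duplicated?
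- Theorems 4.1 and 4.2 leave out rules that both backslide and are nonmonotone. In a game with a regular 3-fold tie, can such a rule be universally consistent while consulting only the date and the regrets of the current action?
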